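\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cM}{\mathcal M}
\newcommand{\comp}{\operatorname{comp}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sn}[1]{[\![#1]\!]}
\newcommand{\pf}{\noindent\emph{Proof.} }
\newcommand{\eof}{\hfill$\Box$\medskip}

\begin{document}
\title{The simulation complexity of stochastic LQ control with regime switching and random coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

We study how many simulated scenarios are needed to find, within $\eps$, the optimal value of a non-homogeneous stochastic linear quadratic (LQ) problem with scalar state and regime switching. The coefficients are bounded, depend on the Brownian path through $N$ quantized increments, and are supplied by a black box. Only calls to the black box are counted. Suppose that there are fewer controls than Brownian motions and that the quantization records the signs of the increments. For horizon $T\ge2$, small $\eps$ and $N$ large in terms of $T$ and $\eps$, we prove that the worst-case number of calls is
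\[
N^{\Theta(T+\log\log(1/\eps))}.
\]
The lower bound holds for all adaptive randomized algorithms, so none of them solves the stochastic Riccati equation at a cost polynomial in $N$ and $1/\eps$. The upper bound comes from a nested Monte Carlo form of Newton's method. For the quadratic problem behind mean-variance asset-liability management we obtain a dichotomy. One untraded Brownian motion produces the above complexity. If all Brownian motions are traded, then $O(\eps^{-2-\eta})$ calls suffice for every $\eta>0$, uniformly in $N$, although the regime risk cannot be hedged.

\medskip
\textbf{Keywords.} Stochastic LQ problem, stochastic Riccati equation, regime switching, query complexity, nested simulation, mean-variance, asset-liability management.

\textbf{Mathematics Subject Classification (2020)} 93E20 60H30 65C05 68Q17 91G10

\section{Introduction}

A stochastic LQ problem with random coefficients is solved by a backward stochastic differential equation (BSDE), the stochastic Riccati equation (SRE) of Bismut \cite{Bi}. Kohlmann and Tang \cite{KT} proved its solvability for a scalar state, and Tang \cite{Ta} did so in the matrix case. Lim and Zhou \cite{LZ} and Lim \cite{Li} used it for mean-variance portfolio selection in complete and incomplete markets. Hu, Shi and Xu added regime switching in \cite{HSX1} and non-homogeneous terms in \cite{HSX}. The latter paper expresses the optimal value, and the efficient frontier of an asset-liability management (ALM) problem, through a system of SREs and a system of linear BSDEs with unbounded coefficients. Multi-dimensional states are treated by Wen, Li, Xiong and Zhang \cite{WLXZ} and by Chen and Luo \cite{CL}.

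These results allow the coefficients to depend on the whole Brownian path. In practice such a model is typically given by a scenario generator, a program which takes a path of the noise and returns the coefficients along it. To use the formulas, one must know whether they can be evaluated from a reasonable number of scenarios.

The existing evidence points both ways. Shapiro and Nemirovski \cite{SN} argued that multistage stochastic programs are intractable, because the sample sizes required by the scenario tree method grow exponentially with the number of stages. That argument concerns one method. Zhang and Jaillet \cite{ZJ} obtain a cost linear in the number of stages when the permitted error is proportional to that number. \c Sen, Hu and Kuhn \cite{SHK} seek black-box methods whose exponent in $1/\eps$ does not depend on the number of stages. For BSDEs and semilinear parabolic equations with controlled Lipschitz constants, multilevel Picard methods have polynomial cost; see Hutzenthaler et al.\ \cite{HJKNW} and, for gradient-dependent nonlinearities, \cite{HK,NNW,PT}. A uniformly convex LQ problem with a scalar state might therefore be expected to be easy.

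We show that it is not, and we find the order of the exponent. Let the coefficients depend on $N$ quantized Brownian increments whose signs are recorded, and let there be fewer controls than Brownian motions. For $T\ge2$, $\eps\le2^{-16}$ and large $N$, the number of scenarios needed lies between
\[
N^{\frac17\log_2\log_2(1/\eps)+\frac T{112}-1}\qquad\text{and}\qquad N^{25\log_2\log_2(1/\eps)+cT}.
\]
In particular, no bound $C(\eps)N^a$ holds, whatever the function $C$ and the exponent $a$. The same is true for producing an $\eps$-optimal control online. It is also true for coefficients that are Lipschitz functionals of the path, with the Lipschitz constant in place of $N$. The upper bound counts scenarios only. It treats the solution of a one-period LQ problem with known data as free.

The market of \cite{HSX} can be incomplete for two reasons: regime switches cannot be hedged, and some Brownian motions may be untraded. We show that, for a fixed generator of the regimes, only the second reason causes the superpolynomial growth. When every Brownian motion is traded, almost the Monte Carlo rate is attainable uniformly in $N$, with no regularity of the coefficients.

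Both of the displayed bounds reflect Newton's method. When the excess returns vanish, the Riccati recursion takes harmonic means over traded noise and arithmetic means over untraded noise. Our hard instances run a version of the arithmetic-harmonic mean iteration, which is Newton's method for a square root. Its two sequences stay $\eps$ apart for about $T+\log\log(1/\eps)$ rounds, and each round multiplies the cost of telling them apart by a power of $N$. Conversely, each pair of nested simulations in our algorithm doubles the number of known Taylor coefficients of the value function.

The closest earlier lower bound known to us is that of Zhan, Kimmel and Hassidim \cite{ZKH} for Boolean evaluation trees. They stack $k$ blocks, each hiding the parity of one decisive level, and obtain a bound of the form $(\log(N/k))^k$ for depth $N$. Jeffery and Kimmel \cite{JK} relate such trees to series-parallel networks. We borrow the stacking of hidden parities. A single decisive level can be found by binary search, so we spread the decision over a whole random walk. This replaces the logarithm by a power of $N$. To compose the blocks we use the simulation idea of Gavinsky, Lee, Santha and Sanyal \cite{GLSS}. The upper bound combines policy iteration (Kleinman \cite{Kl}) with Newton iteration on power series (Brent and Kung \cite{BK}). Its doubling step is the variational fact known in perturbation theory as Wigner's $2n+1$ rule.

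Section \ref{s2} formulates the problem. Section \ref{s3} proves a lower bound for trees of means. Section \ref{s4} determines the complexity of the LQ problem, and Section \ref{s5} treats the ALM problem.

\section{Problem formulation}\label{s2}

Let $W=(W_1,\dots,W_n)'$ be a Brownian motion. Let $\alpha$ be an independent Markov chain on $\cM=\{1,\dots,\ell\}$ with generator $(q_{ij})$. The augmented filtrations of $(W,\alpha)$ and of $W$ are $(\mathcal F_t)$ and $(\mathcal F^W_t)$. A prime denotes transposition, and matrices carry the operator norm. A control is an $(\mathcal F_t)$-progressive $\R^m$-valued process $u$ with $\E\int_0^T|u|^2dt<\infty$. Following \cite{HSX}, we consider the scalar state
\begin{equation}\label{state}
dX=(AX+B'u+b)\,dt+(CX+Du+\rho)'dW,\qquad X(0)=x,\quad\alpha_0=i_0,
\end{equation}
and the LQ problem
\begin{equation}\label{LQ}
V(x,i_0)=\inf_u\E\Big[\int_0^T\big(Q(X-q)^2+(u-p)'R(u-p)\big)dt+G(X(T)-g)^2\Big].
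\end{equation}
Every coefficient is evaluated in the current regime. Fix $M\ge1$ and $\delta\in(0,1]$.

\begin{assumption}\label{a1}
In each regime, $A,B,b,C,D,\rho,Q,q,R,p$ are $(\mathcal F^W_t)$-progressive, $R$ is symmetric, and $G,g$ are $\mathcal F^W_T$-measurable. All their entries are bounded by $M$.
\end{assumption}

\begin{assumption}\label{a2}
We have $Q\ge0$, $R\ge0$ and $G\ge\delta$. Moreover, either $R\ge\delta I_m$ in all regimes (standard case), or $D'D\ge\delta I_m$ in all regimes (singular case).
\end{assumption}

Let $N\ge4$ and $t_j=jT/N$. Fix a Borel partition of $\R^n$ into at most $N$ \emph{cells} of positive measure. Let $\omega_j$ be the cell containing $W(t_j)-W(t_{j-1})$. The partition is \emph{separating} if $n\ge2$ and the half-spaces $\{w_1>0\}$ and $\{w_2>0\}$ are unions of cells. The four sets cut out by these half-spaces form the \emph{quadrant partition}.

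\begin{assumption}\label{a3}
On $[t_j,t_{j+1})$ the running coefficients are functions of $(\omega_1,\dots,\omega_j)$ and the regime only. The terminal data $G,g$ are functions of $(\omega_1,\dots,\omega_N)$ and the regime.
\end{assumption}

A sequence of $j\le N$ cells is a \emph{node} of length $j$. Its \emph{children} are its extensions by one cell. A node of length $N$ is a \emph{scenario}. A \emph{query} names a scenario, and the answer lists all coefficients along that scenario, at all dates and in all regimes.

An algorithm knows everything except the coefficients. It may randomize, choose each query in the light of earlier answers, and compute without limit. In particular, one query simulates the future from any node it likes. Let $\comp(N,T,\eps)$ be the least integer with the following property. For all $|x|\le1$ and $i_0$, some algorithm with at most this many queries returns $V(x,i_0)$ within $\eps$, with probability at least $2/3$, on every instance satisfying Assumptions \ref{a1}--\ref{a3}.

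Throughout the paper $T\ge2$ and $0<\eps\le2^{-16}$. We put
\begin{equation}\label{k}
k=k_1+k_2,\qquad k_1=\Big\lfloor\frac{T-2}{16}\Big\rfloor,\qquad k_2=\lfloor\log_2\log_2(1/\eps)\rfloor-3\ge1.
\end{equation}
Thus $k$ is comparable to $T+\log\log(1/\eps)$, with absolute constants. Unless stated otherwise, $c$ denotes a positive constant which depends only on $M,\delta,m,n,\ell$ and may change between occurrences.

\section{Trees of means with hidden parities}\label{s3}

Consider a finite binary tree in which each step is declared \emph{harmonic} or \emph{arithmetic}. Give positive values to the leaves. The value of an inner node is the harmonic or the arithmetic mean of the values of its two children, according to the step. We construct leaf values for which the root value is hard to find.

Fix an integer $H\ge1$ and set
\[
\gamma=24H^3,\qquad\lambda=\lceil T\rceil+2,\qquad\nu=4\gamma^2\lambda^2.
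\]
Let $d$ be the least integer with $2^d\ge2\gamma e^\lambda$. Define $\varphi:\mathbb Z\to\mathbb N$ by
\[
\varphi(s)=\big\lceil2^{d-1}e^{-\min\{|s|/\gamma,\lambda\}}\big\rceil\quad(s\le0),\qquad\varphi(s)=2^d-\varphi(-s)\quad(s>0).
\]
Then $\gamma\le\varphi\le2^d-\gamma$. For $s<0$ we have $\varphi(s+1)\le2^{d-1}$ and
\[
0\le\varphi(s+1)-\varphi(s)\le(e^{1/\gamma}-1)\varphi(s)+1\le3\varphi(s)/\gamma.
\]
Together with symmetry, this shows that for $0\le l\le\gamma/2$,
\begin{equation}\label{lip}
\log(\varphi(s)-l)\ \text{ and }\ \log(2^d-\varphi(s)-l)\ \text{ are $(6/\gamma)$-Lipschitz in $s$.}
\end{equation}

A \emph{block} is a binary tree of depth $2\nu+d\le9\gamma^2\lambda^2$. Its steps $1,3,\dots,2\nu-1$ are harmonic and all others are arithmetic. Its leaves are called \emph{exits}. An exit consists of a word $y\in\{\pm1\}^{2\nu}$ followed by $d$ more signs.

A block has a label $\beta\in\{0,1\}$, and labels its exits at random as follows. Draw independent uniform signs $\eta_w$, one for each word $w$ of even length less than $2\nu$. Writing $y|j$ for the first $j$ letters of $y$, put
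\[
S^0(y)=\sum_{l=1}^\nu\eta_{y|2l-2}\,y_{2l-1},\qquad S^1(y)=\sum_{l=1}^\nu\eta_{y|2l-2}\,y_{2l}.
\]
Then, independently for each $y$, choose uniformly a set of exactly $\varphi(S^\beta(y))$ exits among the $2^d$ exits below $y$. These get label $1$ and the others get label $0$.

\begin{lemma}\label{gap}
Suppose that exits with labels $0$ and $1$ have values $a_0$ and $a_1$, where $e^{-T}\le a_0<a_1\le1$. Then the root of a block with label $\beta$ has a non-random value $\hat a_\beta$, and $a_0<\hat a_0<\hat a_1<a_1$. The gaps $\Delta=a_1/a_0-1$ and $\hat\Delta=\hat a_1/\hat a_0-1$ satisfy
\[
\hat\Delta\ge2^{-8}\min\{\Delta,\Delta^2\}.
\]
\end{lemma}

\pf The node $y$ has value $a_0+(a_1-a_0)2^{-d}\varphi(S^\beta(y))$. By backward induction, the value after $2l$ steps depends only on $l$ and the $l$th partial sum of $S^\beta$. A step which does not enter this sum averages two equal numbers. Let $S$ be a sum of $\nu$ independent uniform signs, and $U=2^{1-d}\varphi(S)-1$. The variable $U$ is symmetric. With $\vartheta=\Delta/(2+\Delta)$ we obtain
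\[
\hat a_1=\frac{a_0+a_1}2,\qquad\frac1{\hat a_0}=\E\frac1{\hat a_1(1+\vartheta U)},\qquad\hat\Delta=\E\frac{\vartheta^2U^2}{1-\vartheta^2U^2}.
\]
Each atom of $S$ has mass at most $\nu^{-1/2}$, and at most $\gamma\lambda$ atoms lie in $(-\gamma\lambda,\gamma\lambda)$. Hence $\PP(|S|\ge\gamma\lambda)\ge1/2$. On this event $1-|U|\le2e^{-\lambda}$. Since $2+\Delta\le2e^T$, it follows that $|U|\ge1/2$ and
\[
1-\vartheta^2U^2\le2(1-\vartheta)+2(1-|U|)\le\frac8{2+\Delta}.
\]
Therefore $\hat\Delta\ge\Delta^2/(64(2+\Delta))$, which gives the claim. \eof

The next lemma shows that a few exits say little about the label of their block.

\begin{lemma}\label{like}
Fix $j\le H$ distinct exits and prescribe their labels. Let $\pi_\beta$ be the probability of these labels in a block with label $\beta$. Then $\pi_0,\pi_1>0$ and $|\log(\pi_0/\pi_1)|\le12j^2/\gamma$.
\end{lemma}

\pf List the words $y$ of the $j$ exits. For a word $w$ of length $2l-2$, let $y^w$ be the first listed word with prefix $w$, and put $\tilde\eta_w=\eta_w\,y^w_{2l-1}y^w_{2l}$. If there is no such word, put $\tilde\eta_w=\eta_w$. The families $\eta$ and $\tilde\eta$ have the same law. Build $S^0$ from $\eta$ and $S^1$ from $\tilde\eta$.

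Let $y$ be listed and $w=y|2l-2$. The $l$th terms of $S^0(y)$ and $S^1(y)$ agree unless $y$ and $y^w$ first differ in their $l$th pair of letters. Each other listed word can cause this for at most one $l$. Thus $|S^0(y)-S^1(y)|\le2j$.

Given the signs, the prescribed labels have a probability computed by sampling without replacement. It is a product of $j$ fractions. The denominators do not depend on the signs or on $\beta$. Each numerator is $\varphi(S^\beta(y))-l$ or $2^d-\varphi(S^\beta(y))-l$, where the form, the word $y$ and the integer $0\le l<j$ are fixed by the prescription. These numerators are positive. By \eqref{lip}, the logarithms of the two products differ by at most $j\cdot2j\cdot6/\gamma$. Averaging over the signs proves the lemma. \eof

We now stack $k$ layers of blocks. The root forms level $0$. Each node of level $l-1$ starts a block, whose label is the label of that node, and the exits of these blocks form level $l$. Given the labels of level $l-1$, these blocks are sampled independently.

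\begin{lemma}\label{reduce}
Let $\mathcal A$ be an algorithm that reads a bounded number of labels of level $l$. There is an algorithm $\mathcal A'$ that reads labels of level $l-1$ and has the following properties for every fixed labelling of that level. Its output has the same law as that of $\mathcal A$. Its expected number of reads is at most $2/H$ times that of $\mathcal A$.
\end{lemma}

\pf We may assume that $\mathcal A$ never repeats a request. The algorithm $\mathcal A'$ runs $\mathcal A$ and generates the answers itself. Suppose $\mathcal A$ makes its $j$th request in some block. Let $f_\beta$ be the conditional probability of the answer $1$, given the earlier answers in this block, if the block has label $\beta$. Draw a fresh uniform variable $U\in[0,1]$ and answer $1_{\{U\le f_\beta\}}$, where $\beta$ is the true label. The blocks are independent, so the answers have the correct joint law.

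If $j\le H$, both $f_0$ and $f_1$ are defined. When $U$ does not lie between them, $\mathcal A'$ can answer without knowing $\beta$. In all other cases it reads $\beta$, unless it has done so already. For $j\le H$, Lemma \ref{like} applied to $j$ and $j-1$ exits gives
\[
|f_0-f_1|\le1-e^{-24j^2/\gamma}\le1/H.
\]
So each request with $j\le H$ causes a read with conditional probability at most $1/H$. Any other read takes place in a block that has received more than $H$ requests. The number of such blocks is at most $1/H$ times the total number of requests. \eof

\begin{theorem}\label{tree}
Let $k$ be given by \eqref{k} and let $\tau\in[T/2,T]$. In the stack of $k$ layers, give a leaf the value $e^{-\tau}$ if its label is $0$, and the value $1$ otherwise.
\begin{itemize}
\item[(i)] There are numbers $e^{-T}\le a_0<a_1<1$ with $a_1/a_0-1\ge256\eps$ such that the root has value $a_\beta$ whenever it has label $\beta$.
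\item[(ii)] Suppose that an algorithm reads at most $K$ leaf labels and, for both values of $\beta$, finds the root label with probability at least $2/3$. Then $K\ge\frac13(H/2)^k$.
\end{itemize}
\end{theorem}

\pf (i) At the leaves the gap is $e^\tau-1\ge2^{T/2-1}$. By Lemma \ref{gap}, it is at least $1$ after $k_1$ layers, and at least $2^{8-8\cdot2^l}$ after $l$ further layers. Finally, $8\cdot2^{k_2}\le\log_2(1/\eps)$.

(ii) Apply Lemma \ref{reduce} $k$ times. The resulting algorithm has the same success probability, and reads the root label with probability at most $(2/H)^kK$. Its decision to read is independent of that label. For a uniform root label it therefore succeeds with probability at most $\frac12+\frac12(2/H)^kK$. \eof

\section{Complexity of the LQ problem \eqref{LQ}}\label{s4}

Our main result is the following.

\begin{theorem}\label{main}
Let $T\ge2$ and $0<\eps\le2^{-16}$, and let $k$ be given by \eqref{k}.
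\begin{itemize}
\item[(i)] Suppose that $m<n$ and the partition is separating. There is an absolute constant $c_0$ such that, for $N\ge c_0k^{21}$,
\[
\comp(N,T,\eps)\ge N^{k/7}.
\]
\item[(ii)] For all $m,n$, all $N\ge4$, every partition as in Section \ref{s2} and every generator,
\[
\comp(N,T,\eps)\le\big(N^{24}\eps^{-e^{cT}}\big)^{\log_2\log_2(1/\eps)+cT}.
\]
\end{itemize}
Consequently, if $m<n$, the partition is separating and $N\ge\eps^{-e^{cT}}$, then
\[
N^{k/7}\le\comp(N,T,\eps)\le N^{ck}.
\]
\end{theorem}

\noindent\emph{Proof of (i).} Take $H=\lfloor(N/(16000k\lambda^2))^{1/6}\rfloor$. Since $\lambda\le21k$, we have $H\ge6N^{1/7}$ when $c_0$ is large. The stack has depth at most $5184k\lambda^2H^6\le\lfloor N/2\rfloor$. Put $t_*=t_{\lfloor N/2\rfloor}$ and $\tau=T-t_*$.

Let the Brownian path select a leaf. The $j$th letter is the sign of the increment over $[t_{j-1},t_j]$ of $W_1$ if step $j$ is harmonic, and of $W_2$ if it is arithmetic. Let $\theta=1$ if the selected leaf has label $0$, and $\theta=0$ otherwise. With $e_1,\dots,e_n$ the standard basis of $\R^n$, take in every regime
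\begin{equation}\label{hard}
A=\tfrac12,\qquad B=\theta1_{\{t\ge t_*\}}(1,0,\dots,0)',\qquad D=(e_1,e_3,\dots,e_{m+1}),\qquad G=1.
\end{equation}
Here $D=e_1$ if $m=1$. All other coefficients are zero, and $x=1$. Assumptions \ref{a1}--\ref{a3} hold, and any query can be answered by reading one leaf label.

We compute the value. Put $\tilde X=e^{-t/2}X$ and $\tilde u=e^{-t/2}u$, so that the cost is $e^T\E\tilde X(T)^2$. On $[t_*,T]$ the drift of $e^{-\theta^2(T-t)}\tilde X^2$ is $e^{-\theta^2(T-t)}|\tilde u+B\tilde X|^2$. Hence the minimum of $\E[\tilde X(T)^2\mid\mathcal F_{t_*}]$ is $e^{-\theta^2\tau}\tilde X(t_*)^2$. The weight $e^{-\theta^2\tau}$ is the leaf value in Theorem \ref{tree}.

Before $t_*$, the process $\tilde X$ is a martingale orthogonal to $W_2$. Consider one period, conditionally on its past. Let $\tilde X$ move from $y$ to $Y$, and let the terminal weight $\Phi>0$ be a function of the letter of this period.
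\begin{itemize}
\item At a harmonic step, $y^2\le\E[\Phi Y^2]\,\E[\Phi^{-1}]$. Equality holds for $Y=y\Phi^{-1}/\E[\Phi^{-1}]$, which is attainable by martingale representation with respect to $W_1$.
\item At an arithmetic step, $\Phi-\E\Phi$ is an integral with respect to $W_2$, so $\E[\Phi(Y-y)]=0$. Thus $\E[\Phi Y^2]\ge y^2\E\Phi$, with equality for $Y=y$.
\end{itemize}
The second argument also covers the periods before $t_*$ that the stack does not use, in which $\Phi$ is constant. By backward induction, $V(1,i_0)=e^Ta_\beta$, where $\beta$ is the root label.

Now $e^T(a_1-a_0)\ge a_1/a_0-1\ge256\eps$. An estimate of $V$ within $\eps$ therefore determines $\beta$. By Theorem \ref{tree}, it needs at least $\frac13(H/2)^k\ge N^{k/7}$ queries. \eof

Part (ii) requires two lemmas. We first make the problem homogeneous. Adjoin a constant coordinate $x^0$, multiply $b,\rho,q,p,g$ by $x^0$, and write $\xi(t)=(X(t),x^0)'$. Let $v$ be a node of length $j$ and let $i\in\cM$. Consider the problem started at time $t_j$ from the node $v$, the regime $i$ and the state $\xi\in\R^2$. Its cost is a quadratic form
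\[
J(\xi,u)=\xi'\mathcal C\xi+2\langle\mathcal L\xi,u\rangle+\langle\mathcal Nu,u\rangle,\qquad\langle u,\tilde u\rangle=\E\int_{t_j}^Tu'\tilde u\,dt.
\]
The dependence on $(v,i)$ is suppressed. For $a=2,4$, let $\|u\|_a$ be the $L^a$ norm of $(\int|u|^2dt)^{1/2}$.

\begin{lemma}\label{basic}
There is $\kappa=e^{cT}\ge2$ such that, for all instances, nodes and regimes, $\kappa^{-1}I\le\mathcal N\le\kappa I$ and
\[
|\mathcal C|\le\kappa,\quad\|\mathcal L\xi\|_4\le\kappa|\xi|,\quad\|\mathcal Nu\|_4\le\kappa\|u\|_4,\quad\big\|\sup_t|\xi(t)|\big\|_{L^4}\le\kappa(|\xi|+\|u\|_4).
\]
The displayed bounds also hold on a single period with the running cost alone. On a single period with a terminal cost $\xi(t_{j+1})'\Psi\xi(t_{j+1})$ alone, where $\Psi$ is bounded and symmetric, the first three hold with $\kappa\|\Psi\|_\infty$ in place of $\kappa$.
\end{lemma}

\pf The state bound and its $L^2$ version are the usual estimates for a linear SDE. It\^o's formula gives $\mathcal L\xi+\mathcal Nu=R(u-px^0)+BY+D'Z$, where
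\[
dY=-\big(AY+C'Z+Q(X-qx^0)\big)dt+Z'dW+dO,\qquad Y(T)=G(X(T)-gx^0),
\]
and $O$ is a martingale orthogonal to $W$. For the terminal cost $\xi'\Psi\xi$, the terminal value of $Y$ is the first coordinate of $\Psi\xi$.

The integral $\int|Z|^2dt$ is at most the quadratic variation of the martingale part of $Y$. Let $a\in\{2,4\}$, and put $\Sigma=\|\sup|Y|\|_{L^a}+\|Z\|_a$ on an interval $[t-h,t]$ with $h\le1$. The inequalities of Doob and Burkholder--Davis--Gundy give
\[
\Sigma\le c\|Y(t)\|_{L^a}+c\Big\|\int_{t-h}^t|Q(X-qx^0)|\,ds\Big\|_{L^a}+c\sqrt h\,\Sigma.
\]
For a small fixed $h$, the same estimate makes the Picard map a contraction, so $\Sigma$ is finite and the last term can be absorbed. Iterating over at most $cT$ intervals proves all the upper bounds. No constant depends on the generator.

In the standard case $\mathcal N\ge\delta I$. In the singular case let $x^0=0$. For a large constant $c_1$, the drift of $e^{c_1t}X^2$ satisfies
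\begin{equation}\label{coer}
e^{c_1t}\big((c_1+2A)X^2+2XB'u+|CX+Du|^2\big)\ge\tfrac\delta2|u|^2.
\end{equation}
Hence $J(0,u)\ge\delta\,\E X(T)^2\ge\frac12\delta^2e^{-c_1T}\|u\|_2^2$. \eof

Next we deform the cost:
\[
J_z(\xi,u)=(1-z)\langle u,u\rangle+\frac z\kappa J(\xi,u),\qquad0\le z\le1.
\]
Put $\mathcal H=I-\mathcal N/\kappa$, so that $0\le\mathcal H\le(1-\kappa^{-2})I$. The minimizer $u^*$ and the minimum $\xi'\Pi\xi$ of $J_z$ are given by
\[
u^*=-\frac z\kappa(I-z\mathcal H)^{-1}\mathcal L\xi,\qquad
\Pi=\frac z\kappa\mathcal C-\frac{z^2}{\kappa^2}\mathcal L^*(I-z\mathcal H)^{-1}\mathcal L=\sum_{l\ge1}\Pi_lz^l.
\]
We have $|\Pi_1|\le1$, and $|\Pi_l|\le(1-\kappa^{-2})^{l-2}$ for $l\ge2$. Hence there is a power of two $\bar s$, with $2\le\bar s\le e^{cT}\log_2(1/\eps)$, such that at the root node $\emptyset$
\begin{equation}\label{trunc}
\Big|V(x,i_0)-\kappa\sum_{l<\bar s}\xi'\Pi_l(\emptyset,i_0)\xi\Big|\le\frac\eps2,\qquad\xi=(x,1)',\quad|x|\le1.
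\end{equation}

From now on controls, states and costs are formal power series in $z$, and linear and bilinear maps act on them by Cauchy products. Completing the square gives, for any series $u$ of controls,
\begin{equation}\label{square}
J_z(\xi,u)-\xi'\Pi\xi=\big\langle(I-z\mathcal H)(u-u^*),u-u^*\big\rangle.
\end{equation}
Let $r_0=1/(16\kappa)$ and $\sn f_s=\sum_{l<s}r_0^l\|f_l\|$. Here $\|\cdot\|$ is $\|\cdot\|_4$ for controls, the $L^4$ norm for states, and the induced norm for linear maps. These seminorms are submultiplicative. Since $\|\mathcal Hu\|_4\le2\|u\|_4$, the optimal pair from any node satisfies
\begin{equation}\label{opt}
\sn{u^*}_s\le|\xi|,\qquad\sn{\xi^*(t)}_s\le2\kappa|\xi|\qquad\text{for all $s$ and $t$.}
\end{equation}

A \emph{table} $\Psi$ assigns to each $(v,i)$ a series of symmetric $2\times2$ matrices without constant term. Put
\[
\|\Psi\|_{(s)}=\sum_{l<s}r_0^l\max_{v,i}|\Psi_l(v,i)|.
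\]
For example, $\Pi$ is a table and $\|\Pi\|_{(s)}\le2r_0$.

A table defines a policy. At a node $v$ of length $j<N$, consider the one-period problem with the running cost of $J_z$ and with terminal weight $\Psi$, evaluated at the child and the regime reached at $t_{j+1}$. Its stationarity equation has the form
\begin{equation}\label{one}
\big(I+z\mathcal N_0+\mathcal N(\Psi)\big)u=-\big(z\mathcal L_0+\mathcal L(\Psi)\big)\xi.
\end{equation}
By Lemma \ref{basic}, $\|\mathcal N_0\|\le2$ and $\|\mathcal L_0\|\le1$. The series $\mathcal N(\Psi)$ and $\mathcal L(\Psi)$ are linear in $\Psi$, with seminorms at most $\kappa\|\Psi\|_{(s)}$. The constant term of the operator on the left is $I$, so \eqref{one} has a unique formal solution.

Starting from $(v,i,\xi)$, apply these solutions period after period, and call the resulting series of controls $u^\Psi$. Then $u^\Pi=u^*$. Indeed, for real $0<z\le r_0$ all the series converge and the identity is Bellman's principle. Finally, let $u^\Psi_{<s}$ consist of the terms of $u^\Psi$ of degree less than $s$. Define a new table $\mathcal T_s\Psi$ by
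\[
\xi'(\mathcal T_s\Psi)(v,i)\,\xi=J_z(\xi,u^\Psi_{<s}).
\]

\begin{lemma}\label{newton}
Let $\Theta=1200\kappa^3\bar sN$ and $1\le s\le\bar s$. Suppose that $\eta:=\|\Psi-\Pi\|_{(s)}\le1/\Theta$. Then $\sn{u^\Psi}_s\le2|\xi|$ and
\[
\|\mathcal T_s\Psi-\Pi\|_{(s)}\le\tfrac12\Theta^2\eta^2,\qquad\|\mathcal T_s\Psi-\Pi\|_{(2s)}\le\tfrac12\Theta\eta.
\]
\end{lemma}

\pf Since $\eta\le r_0$, we have $\sn{z\mathcal N_0+\mathcal N(\Psi)}_s\le\frac12$ and $\sn{z\mathcal L_0+\mathcal L(\Psi)}_s\le1$. The same holds for $\Pi$. By the resolvent identity, the solutions of \eqref{one} for $\Psi$ and $\Pi$ differ by at most $6\kappa\eta|\xi|$ in $\sn\cdot_s$. The states at the end of the period differ by at most $6\kappa^2\eta|\xi|$. These bounds and \eqref{opt} are uniform in $(v,i)$. By conditioning, they also hold for a random initial series, with its seminorm in place of $|\xi|$.

Let $u^{(j)}$ follow the policy of $\Psi$ until $t_j$ and that of $\Pi$ afterwards. The first of these controls is $u^*$ and the last is $u^\Psi$. Let $\xi^\Psi$ be the state under $u^\Psi$, and put $\Sigma=\max_j\sn{\xi^\Psi(t_j)}_s<\infty$. The controls $u^{(j)}$ and $u^{(j+1)}$ share the state $\xi^\Psi(t_j)$ and use different policies in one period only. By the one-period bounds and \eqref{opt}, they differ by at most $12\kappa^2\eta\Sigma$. Their states at any grid date differ by at most $12\kappa^3\eta\Sigma$. Summing over $j$ gives
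\[
\Sigma\le2\kappa|\xi|+12\kappa^3N\eta\Sigma.
\]
Hence $\Sigma\le4\kappa|\xi|$ and
\[
\sn{u^\Psi-u^*}_s\le\eta_1|\xi|,\qquad\text{where }\eta_1=48\kappa^3N\eta\le1.
\]
This proves the first claim.

Write $u^\Psi_{<s}-u^*=f-\tilde f$, where $f=(u^\Psi-u^*)_{<s}$ and $\tilde f$ is the part of $u^*$ of degree at least $s$. Insert this in \eqref{square}. Modulo $z^s$ only the term quadratic in $f$ remains, and its seminorm is at most $2\eta_1^2|\xi|^2$. Modulo $z^{2s}$ the term quadratic in $\tilde f$ still vanishes, and the rest has seminorm at most $(2\eta_1^2+4\eta_1)|\xi|^2\le6\eta_1|\xi|^2$. Taking the maximum over $(v,i)$ separately in each degree, we obtain the bounds $2s\eta_1^2$ and $12s\eta_1$. These imply the stated ones. \eof

\noindent\emph{Proof of Theorem \ref{main} (ii).} Put
\[
\eta_*=\min\{\Theta^{-4},\ \eps r_0^{\bar s}/(4\kappa)\}.
\]

\emph{Step 1: simulating $\mathcal T_s$.} Fix $\Psi$ as in Lemma \ref{newton}. The series $J_z(\xi,u^\Psi_{<s})$ is the expectation of a realized cost, which is quadratic in the state and the control. By Lemmas \ref{basic} and \ref{newton}, the $l$th coefficient of this cost has $L^2$ norm at most $e^{cT}r_0^{-l}|\xi|^2$. So does its conditional expectation given the scenario. This conditional expectation is determined, for every initial regime, by two things: the coefficients along the scenario, and the values of $\Psi$ at the children of the nodes on it. Drawing a random scenario through $v$ and polarizing in $\xi$, we obtain an unbiased sample of $(\mathcal T_s\Psi)(v,\cdot)$. It uses one query and at most $N^2$ nodes of $\Psi$.

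Estimate each entry of $r_0^l(\mathcal T_s\Psi)_l(v,i)$, for $1\le l<2s$, by a median of sample means. Set the other coefficients to zero. By Chebyshev's inequality, a mean of $\lceil e^{cT}\bar s^2\eta_*^{-2}\rceil$ samples has error at most $\eta_*/(8\bar s)$ with probability at least $3/4$. By Hoeffding's inequality, the median of $K$ such means fails with probability at most $e^{-K/8}$. There are at most $12\ell\bar sN^N$ entries. Hence
\[
n_*\le e^{cT}\bar s^3N^2\eta_*^{-2}
\]
samples per node give a random table $\widehat{\mathcal T}_s\Psi$ such that, with probability at least $1-1/(6\bar s)$,
\begin{equation}\label{mc}
\|\widehat{\mathcal T}_s\Psi-\mathcal T_s\Psi\|_{(2s)}\le\eta_*/2.
\end{equation}

\emph{Step 2: doubling.} Start with $\Psi=0$, for which $\|\Psi-\Pi\|_{(1)}=0$. For $s=1,2,4,\dots,\bar s/2$, replace $\Psi$ by $\widehat{\mathcal T}_{2s}\widehat{\mathcal T}_s\Psi$, with fresh samples in each application. Suppose that $\|\Psi-\Pi\|_{(s)}\le\eta_*$ and that \eqref{mc} holds in both applications. The two estimates of Lemma \ref{newton} give in turn
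\[
\|\widehat{\mathcal T}_s\Psi-\Pi\|_{(2s)}\le\Theta\eta_*\le\frac1\Theta,\qquad
\|\widehat{\mathcal T}_{2s}\widehat{\mathcal T}_s\Psi-\Pi\|_{(2s)}\le\frac{\Theta^4\eta_*^2}2+\frac{\eta_*}2\le\eta_*.
\]
Thus the first application doubles the order and the second restores the accuracy. There are $2\log_2\bar s$ applications. Conditioning on the earlier ones, we see that the final table satisfies $\|\Psi-\Pi\|_{(\bar s)}\le\eta_*$ with probability at least $2/3$. By \eqref{trunc}, the number $\kappa\sum_{l<\bar s}\xi'\Psi_l(\emptyset,i_0)\xi$ then differs from $V(x,i_0)$ by at most $\eps/2+2\kappa r_0^{-\bar s}\eta_*\le\eps$.

\emph{Step 3: counting queries.} Only the root of the last table is needed. We evaluate it recursively, computing a node of a table when it is first requested and storing the result. If one node of the $j$th table costs at most $K_j$ queries, we may take $K_0=0$ and $K_{j+1}=n_*(1+N^2K_j)$. The total is at most $(2n_*N^2)^{2\log_2\bar s}$. The definitions of $\Theta$, $\eta_*$ and $\bar s$ give
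\[
2n_*N^2\le N^{12}\eps^{-e^{cT}},\qquad\log_2\bar s\le\log_2\log_2(1/\eps)+cT.
\]
This proves (ii). The last assertion of the theorem follows by enlarging $c$. \eof

\begin{remark}
The algorithm chooses its scenarios without looking at the answers. So adaptivity can improve the exponent by at most a constant factor. We have not determined the best constant in front of $\log_2\log_2(1/\eps)$.
\end{remark}

The difficulty remains if one asks only for a good control, or if the coefficients are continuous in the path. An \emph{online rule with budget $K$} observes $W$, $\alpha$ and the current coefficients, and may use an independent random seed. It makes at most $K$ queries during $[0,T]$ and produces an adapted square integrable control. When Assumption \ref{a3} is dropped, a query names a continuous path and returns the coefficients along it.

\begin{corollary}\label{cor}
Let $m<n$, fix $T\ge2$, and use the quadrant partition in (a) and (b). There are no exponent $a$ and function $C(\eps)$ for which any of the following holds for all small $\eps$.
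\begin{itemize}
\item[(a)] For all $N$, $\comp(N,T,\eps)\le C(\eps)N^a$.
\item[(b)] For all $N$, some online rule with budget $C(\eps)N^a$ has expected cost at most $V(1,i_0)+\eps$ from $x=1$ on every instance satisfying Assumptions \ref{a1}--\ref{a3}.
\item[(c)] For all $L\ge1$, some algorithm with $C(\eps)L^a$ queries finds $V(1,i_0)$ within $\eps$, with probability at least $2/3$, on every instance which satisfies Assumptions \ref{a1} and \ref{a2} and whose coefficients are $L$-Lipschitz in the path for the supremum norm.
\end{itemize}
\end{corollary}

\pf We may assume $a>0$. Fix $\eps$ so small that $k/7>3a/2$, and let $N\to\infty$. Theorem \ref{main} (i) rules out (a).

For the other parts we need a bound on the optimal state $X^*$ of \eqref{hard}. Before $t_*$, the process $\tilde X^*$ changes only at harmonic steps, where it is multiplied by the value of the parent divided by that of the child. In a block with label $1$ these ratios equal one. In a block with label $0$ they telescope to a number at most $e^T$. Thus $0<\tilde X^*(t_*)\le e^{kT}$. After $t_*$ the optimal state solves a linear SDE with bounded coefficients. Hence $\E X^*(T)^4$ is bounded uniformly in $N$.

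(b) Apply the rule with a tolerance $\eps'$ to \eqref{hard}. The attainable terminal states form an affine space in $L^2$, and $X^*(T)$ has the least norm in it, also when a seed is allowed. Therefore $\E(X(T)-X^*(T))^2\le\eps'$. Run the rule on $K$ independent simulated paths, with one extra query per path, and average $X(T)^2$. The mean absolute deviation of this average from $V$ is at most
\[
\big(\E X^*(T)^4/K\big)^{1/2}+2(e^T\eps')^{1/2}+\eps'.
\]
This is below $\eps/3$ for suitable $K$ and $\eps'$ independent of $N$. By Markov's inequality we have estimated $V$ with $O(N^a)$ queries. This contradicts the proof of Theorem \ref{main} (i).

(c) Let $\Delta_j$ be the increments whose signs select the leaf. In \eqref{hard} replace $\theta$ by $\theta\chi$, where
\[
\chi=\min\big\{1,\tfrac L2\min_j|\Delta_j|\big\}.
\]
The product $\theta\chi$ is $L$-Lipschitz, since $\chi$ is $L$-Lipschitz and vanishes wherever $\theta$ can jump. Also $\PP(\chi<1)\le2N^{3/2}/L$. The weight at $t_*$ does not decrease, and it increases by at most $1_{\{\chi<1\}}$. Testing with the old optimal control up to $t_*$, we find that the new value lies between $e^Ta_\beta$ and $e^Ta_\beta+e^{(2k+1)T}\PP(\chi<1)$. For $L=2e^{(2k+1)T}N^{3/2}/\eps$, an estimate within $\eps$ still determines $\beta$. Each query is still answered from one leaf label. So $N^{k/7}=O(N^{3a/2})$, a contradiction. \eof

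\section{Application to mean-variance asset-liability management}\label{s5}

In the ALM model of \cite[Section 5]{HSX}, an investor holds the amounts $\pi\in\R^m$ in $m\le n$ stocks. The surplus of assets over liabilities follows
\begin{equation}\label{wealth}
dX=(rX+\pi'\mu+b)\,dt+(\sigma'\pi+\rho)'dW,\qquad X(0)=x,\quad\alpha_0=i_0.
\end{equation}
Here $r$ is the interest rate, $\mu$ the excess return and $\sigma$ the volatility, while $b$ and $\rho$ come from the liability.

\begin{assumption}\label{a4}
The coefficients $r,\mu,\sigma,b,\rho$ have entries bounded by $M$ and depend on the scenario and the regime as in Assumption \ref{a3}. Moreover, $\sigma\sigma'\ge\delta I_m$.
\end{assumption}

Put $F(x,y)=\min_\pi\E(X(T)-y)^2$. When every mean is attainable, Lagrange duality gives the efficient frontier:
\begin{equation}\label{front}
\min_{\E X(T)=z}\operatorname{Var}X(T)=\max_{y\in\R}\big\{F(x,y)-(y-z)^2\big\}.
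\end{equation}
Since $F$ is a quadratic polynomial, it is determined by finitely many values with $|x|,|y|\le1$. Define $\comp_{\rm ALM}(N,T,\eps)$ as in Section \ref{s2}, for the task of estimating such a value under Assumption \ref{a4}.

\begin{theorem}\label{alm}
Let $T\ge2$ and $0<\eps\le2^{-16}$.
\begin{itemize}
\item[(i)] If $m<n$ and the partition is separating, then all bounds of Theorem \ref{main} hold for $\comp_{\rm ALM}$, in the same ranges of $N$. The lower bound also holds for estimating the squared maximal Sharpe ratio within $\eps$, even with constant $r$ and $\sigma$, no liability and identical regimes.
\item[(ii)] If $m=n$, then $\comp_{\rm ALM}(N,T,\eps)\le c_\eta\,\eps^{-2-\eta}$ for every $\eta>0$. The constant $c_\eta$ depends on $\eta,T,M,\delta,n,\ell$ and the generator, but not on $N$ or the partition.
\end{itemize}
\end{theorem}

\pf (i) The problem defining $F$ is a singular case of \eqref{LQ}, which gives the upper bound. The instances \eqref{hard} are markets with $r=\frac12$, $\mu=B$, $\sigma=D'$ and no liability. For them $F(x,y)=a_\beta(e^{T/2}x-y)^2$. Taking $(x,y)=(1,0)$ gives the lower bound. By \eqref{front}, the frontier is
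\[
\operatorname{Var}X(T)=\frac{a_\beta}{1-a_\beta}\,(z-e^{T/2}x)^2.
\]
So the squared maximal Sharpe ratio is $1/a_\beta-1$. Its two possible values differ by at least $a_1/a_0-1\ge256\eps$.

(ii) In this part, constants may also depend on $T$ and the generator. A subscript $i$ indicates the regime. Put $\theta_i=\sigma_i^{-1}\mu_i$, which is bounded.

\emph{Step 1: a Lipschitz integral equation.} We use \cite[Lemma 3.1, Corollary 3.9, Theorem 5.3 and Remark 5.4]{HSX}. For $m=n$ they provide bounded processes $P_i$ and $h_i$, with $P_i$ uniformly positive, which solve
\begin{align*}
dP_i&=-\Big(2r_iP_i-\frac{|P_i\theta_i+\Lambda_i|^2}{P_i}+\sum_jq_{ij}P_j\Big)dt+\Lambda_i'dW,&P_i(T)&=1,\\
dh_i&=\Big(r_ih_i+\theta_i'(Z_i-\rho_i)+b_i+\sum_jq_{ij}\frac{P_j}{P_i}(h_i-h_j)\Big)dt+Z_i'dW,&h_i(T)&=y,
\end{align*}
and they give
\[
F(x,y)=P_{i_0}(0)(x-h_{i_0}(0))^2+\E\int_0^T\sum_jq_{\alpha_tj}P_j(h_{\alpha_t}-h_j)^2dt.
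\]
Write $\E_t=\E[\,\cdot\mid\mathcal F^W_t]$. Let $w_i(t)\ge0$ be the conditional expectation of the last integral, taken over $[t,T]$, given $\mathcal F_t^W$ and with the chain started from $i$ at time $t$. The problem started at $(t,i)$ has value $P_i(t)(x-h_i(t))^2+w_i(t)$. Applying \eqref{coer} to the homogeneous problem gives $P_i\ge e^{-c_1T}$. Comparison with the zero portfolio then bounds $P_i$, $|h_i|$ and $w_i$ from above. These bounds are uniform over all markets and all $N$.

As in \cite{LZ}, take reciprocals: $Y_i=1/P_i$. With $\tilde Z_i=-\Lambda_i/P_i^2$, It\^o's formula gives
\[
dY_i=\Big((2r_i-|\theta_i|^2)Y_i+2\theta_i'\tilde Z_i+\sum_jq_{ij}\frac{Y_i^2}{Y_j}\Big)dt+\tilde Z_i'dW.
\]
The term quadratic in $\Lambda_i$ has cancelled, because $m=n$. As in \cite{HSX}, each regime is now weighted by its own exponential,
\[
\zeta_i(t,s)=\exp\Big(-\int_t^s\big(r_i+\tfrac12|\theta_i|^2\big)ds'-\int_t^s\theta_i'dW\Big).
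\]
The product rule, and the definition of $w_i$, yield
\begin{align*}
Y_i(t)&=\E_t\Big[\zeta_i(t,T)^2-\int_t^T\zeta_i(t,s)^2\sum_jq_{ij}\frac{Y_i^2}{Y_j}\,ds\Big],\\
h_i(t)&=\E_t\Big[\zeta_i(t,T)y-\int_t^T\zeta_i(t,s)\Big(b_i-\theta_i'\rho_i+\sum_jq_{ij}\frac{Y_i}{Y_j}(h_i-h_j)\Big)ds\Big],\\
w_i(t)&=\E_t\int_t^T\sum_jq_{ij}\Big(w_j+\frac{(h_i-h_j)^2}{Y_j}\Big)ds.
\end{align*}
The vector $\mathbf Y=(Y_i,h_i,w_i)_{i\in\cM}$ takes values in a known compact box on which all $Y_i$ are positive. Compose the integrands with the projection onto this box. The system becomes
\begin{equation}\label{fix}
\mathbf Y(t)=\E_t\Big[\mathbf Z(t,T)\mathbf Y(T)+\int_t^T\mathbf Z(t,s)f(s,\mathbf Y(s))\,ds\Big].
\end{equation}
Here $\mathbf Y(T)$ is a known constant, and $f$ is bounded and Lipschitz in its second argument. The matrix $\mathbf Z$ is diagonal with entries $\zeta_i^2,\zeta_i,1$, and $\E_t|\mathbf Z(t,s)|^2\le c$. Picard iteration gives a bounded measurable version of $\mathbf Y$ that solves \eqref{fix} for every $t$ and every path up to time $t$.

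\emph{Step 2: simulation.} We apply the multilevel Picard scheme of \cite{HJKNW}, and include the estimate because of the weights. Fix an integer $K\ge3$ and put $U_0=0$. Given $t$ and a path up to time $t$, a \emph{sample} consists of a Brownian continuation and an independent uniform time $S\in[t,T]$. One query determines $\mathbf Z$ and $f$ along a sample. Let $\operatorname{Av}_a$ denote the average over $a$ independent samples, and define
\begin{align*}
U_l(t)={}&\operatorname{Av}_{K^l}\big[\mathbf Z(t,T)\mathbf Y(T)+(T-t)\mathbf Z(t,S)f(S,0)\big]\\
&+\sum_{j=1}^{l-1}\operatorname{Av}_{K^{l-j}}\big[(T-t)\mathbf Z(t,S)\big(f(S,U_j(S))-f(S,U_{j-1}(S))\big)\big].
\end{align*}
All averages and all recursive calls use fresh randomness.

Let $E_l(t)$ be the supremum over paths of $\E|U_l(t)-\mathbf Y(t)|^2$. The expectations of the summands telescope, so the squared bias is at most $c\int_t^TE_{l-1}ds$. The variances add. With upper integrals if necessary, we obtain a constant $c_2$, independent of $K$ and $l$, such that $E_0\le c_2$ and
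\[
K^lE_l(t)\le c_2+c_2K\sum_{j<l}\int_t^TK^jE_j(s)\,ds.
\]
Induction gives $K^lE_l(t)\le2^{l+1}c_2e^{2c_2K(T-t)}$. The number $n_l$ of queries used by $U_l$ satisfies $n_0=0$ and
\[
n_l\le K^l+\sum_{j=1}^{l-1}K^{l-j}(1+n_j+n_{j-1}),
\]
so $n_l\le(5K)^l$.

Finally, $F(x,y)$ is a Lipschitz function of $\mathbf Y(0)$ on the box. Project $U_l(0)$ onto the box and use Chebyshev's inequality. Accuracy $\eps$ is reached with probability at least $2/3$ once $(2/K)^l$ is a sufficiently small multiple of $\eps^2$. The number of queries is then at most a constant, depending on $K$, times $\eps^{-2\log(5K)/\log(K/2)}$. It remains to choose $K$ so large that $2\log(5K)/\log(K/2)\le2+\eta$. \eof

\end{document}
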